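# Learning from Arbitrary Discrepancies: The VC Dimension Is the Exponent of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A checker that lets a run continue past a wrong decision can adapt its later queries to the answers, and can object to whichever mistake it likes. We ask how many runs are needed to find a rule that such a checker rejects with probability at most $\varepsilon$. The checker is an unknown random decision tree with at most $D$ queries per run, and its objections agree with some member of a class of VC dimension $d$. If it always reports the first discrepancy, about $dD/\varepsilon$ runs and $D$ distinct rules are known to suffice. We prove that every VC class remains learnable against every such checker, at a cost polynomial in $D$, but that the dimension moves into the exponent. For fixed $d$ and up to logarithmic factors, the minimax number of distinct rules is $D^d$, and the minimax number of runs lies between $D^d/\varepsilon$ and $D^{d+1}/\varepsilon$. The growth with $d$ stops near $d=\sqrt D$: over all dimensions, the minimax number of runs is $\varepsilon^{-1}\exp\widetilde\Theta(\min\{d,\sqrt D\})$. Both learners return a single function of the query and tolerate a small rate of false objections. The lower bounds hold for products of thresholds and a checker that reports the last discrepancy. The proofs combine a recursion on shattered tuples, a count of the possible reports, and a tree of nested passwords.

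## 1 Introduction

A checker does not always stop at the first wrong decision. A proof checker accepts several valid steps, and the step taken determines what comes next. A tester may notice a fault long after it was introduced. An attacker probes a classifier many times before presenting one misclassified input. In each case the rule under test influences the queries it is asked, and repairing one answer can send the run into territory that the learner has never seen.

Certik [9] determined the cost of learning when a run does stop at its first discrepancy. Suppose that records have length at most $D$ and that a class of VC dimension $d$ contains the truth. Then $\widetilde\Theta(dD/\varepsilon)$ runs are needed, and $\widetilde\Theta(D)$ distinct rules must be tried. That analysis requires exact labels and one record law that does not depend on the rule. Its second open question asks how far these two assumptions can be weakened.

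We remove the common law and relax exactness. A run draws a fresh *test* from an unknown distribution. The test is an arbitrary decision tree of depth at most $D$ that queries the rule under examination, called the *pilot*. It ends by passing the pilot or by naming one of its wrong answers, and the learner sees the queries and the verdict. As in [9], we count the number $N$ of runs, or *resets*, and the number $V$ of distinct pilots. Depth one includes realizable PAC learning. On a finite domain, unbounded depth includes equivalence queries with arbitrary counterexamples.

**Two regimes.** For every fixed $d$, Theorems 3.1 and 3.4 give the minimax orders

$$
V=\widetilde\Theta_d(D^d),\qquad \widetilde\Omega_d(D^d/\varepsilon)\le N\le \widetilde O_d(D^{d+1}/\varepsilon). \tag{1.1}
$$

Thus finite VC dimension alone gives a cost polynomial in the horizon. This holds although a test can have $2^D$ leaves, need never recur, and is not known to the learner. The degree of the polynomial must grow with $d$, so the product $dD$ of [9] does not survive.

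The orders (1.1) might suggest a cost of $2^{\Omega(D)}$ once $d$ is comparable to $D$. A second learner shows otherwise (Theorem 3.2). Over all dimensions,

$$
N=\varepsilon^{-1}\exp\widetilde\Theta\bigl(\min\{d,\sqrt D\}\bigr). \tag{1.2}
$$

### 1.1 How the learners work

If all nodes of many tests were visible, one could run the halving algorithm on the label patterns of the class on those nodes. But a run shows one path out of $2^D$. Patterns on previously displayed queries do not suffice, because the next report may concern a query that those patterns do not determine. The first learner uses Steps 1–4 below, and the second uses Steps 4 and 5.

1. *Safe labels.* The learner holds a set of $k$-tuples shattered by the surviving hypotheses. It commits to a label only if refuting that label would destroy many of these tuples. A committed label need not be correct.
2. *A moving frontier.* Committed labels determine a run up to its first uncommitted query. Committing half of the mass of these queries, $\widetilde O(D)$ times over, determines almost all runs.
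3. *Recursion on the dimension.* A query without a safe label extends some tuple to a shattered $(k+1)$-tuple. The learner calls itself on these longer tuples until none is shattered. At $k=d$ every query has a safe label, so the recursion has depth $d$.
4. *Counting reports.* The tests can react to the sample on which the commitments were based. However, a report is one leaf of one test and has a short description. This suffices to transfer progress from the sample to fresh tests.
5. *Blocks.* Random answers reveal $s$ further positions at cost $2^s$. Each block of $s$ positions is revised only polynomially often before an earlier block changes. Balancing $2^s$ against $D/s$ nested blocks gives the square root.

### 1.2 Relation to the closest work

Besides [9], the closest result is that of Montasser, Hanneke and Srebro [16]. They learn against an unknown stationary attacker at a cost governed by the Littlestone dimension, which is infinite already for thresholds. Ashtiani, Pathak and Urner [3] obtain VC bounds when a query-efficient attacker exists, but their learner uses knowledge of the perturbation set. Here only the number of queries is known.

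Predicting by shattered tuples is due to Hanneke [12] and was developed for adversarial inputs by Goel, Hanneke, Moran and Shetty [11]. Resolving one step of an algorithm by a lower-dimensional recursive call is the idea of multidimensional parametric search [15, 17]. Section 7 gives more detail.

### 1.3 Scope and organization

We count runs and pilots, not computation. Pilots and outputs may lie outside the class, and Proposition 3.6 shows that this freedom is necessary. Sections 2 and 3 state the model and the results. Sections 4 and 5 prove the two main upper bounds, and Section 6 proves the lower bound. Sections 7 and 8 discuss related work and limitations. Appendix A treats two boundary cases.

## 2 The experiment

### 2.1 Tests, pilots and displays

Fix integers $d,D\ge1$, a countable query space $\mathcal Z$, and a known class $\mathcal H\subseteq\{0,1\}^{\mathcal Z}$ of VC dimension at most $d$. We assume countability to avoid questions of measurability.

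**Definition 2.1 (Tests).** A *test* is a binary tree with at most $D$ internal nodes on each path from the root. Each internal node carries a query, and its two outgoing edges carry the answers $0$ and $1$. A leaf whose path reads $(z_1,a_1),\dots,(z_n,a_n)$ is marked either *pass* or with a position $j\le n$. In the second case its *report* is the pair $(z_j,1-a_j)$ and its *delay* is $n-j$. A function $h$ *disagrees* with a report $(z,c)$ if $h(z)\ne c$.

**Definition 2.2 (Interaction).** A *world* consists of a truth $y\in\mathcal H$ and a law $\mathcal P$ on tests, both unknown. Before each reset the learner chooses a pilot $g:\mathcal Z\to\{0,1\}$. An independent test $T\sim\mathcal P$ is drawn, and $g$ supplies the answers along one path. The *display* consists of that path and the mark of its leaf. Put

$$F(g)=\Pr_{T\sim\mathcal P}(\text{the run of }g\text{ on }T\text{ ends in a report}).$$

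The learner *succeeds* if it returns a function $\widehat g$ with $F(\widehat g)\le\varepsilon$.

**Definition 2.3 (Soundness).** A report is *false* if $y$ disagrees with it. A world is *$\eta$-sound* if every pilot receives a false report with probability at most $\eta$. It is *sound* if no test in the support of $\mathcal P$ has a false report at any leaf.

In an $\eta$-sound world $F(y)\le\eta$. A *discrepancy* is an answer that differs from $y$. A test is free to overlook discrepancies.

**Example 2.4 (First discrepancies).** A record of [9] is a test that asks its queries in order and stops with a report at the first wrong answer. Then $F$ is the natural discrepancy probability. If $F(h)\le f$ for some $h\in\mathcal H$, the world is $f$-sound with $y=h$.

**Example 2.5 (Several acceptable steps).** Take any episodic environment with binary actions and horizon $D$, and a verifier that may object to one unacceptable action. Fixing the randomness of both gives a test. The world is sound if some $y\in\mathcal H$ always acts acceptably.

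**Example 2.6 (Black-box attacks).** An attacker receives a random labelled example $(x,c)$, makes at most $D-1$ queries to the pilot, and presents a perturbation $z$ of $x$. The test asks $z$ last and reports $(z,c)$ if the attack succeeds. Then $F$ is the attacker's success rate. The world is $\eta$-sound if some $y\in\mathcal H$ has robust risk at most $\eta$.

### 2.2 Conventions and standard facts

For $\varepsilon,\delta\in(0,1)$ put

$$\lambda=\Bigl\lceil\log_2\frac{16dD}{\varepsilon\delta}\Bigr\rceil,\qquad \kappa=8d(D+\lambda).$$

The letter $C$ denotes a universal constant. Tildes hide factors polylogarithmic in $d$, $D$, $1/\varepsilon$ and $1/\delta$. A subscript $d$ allows the constant and the degree of that factor to depend on $d$.

For a binomial variable $Z$ we use the Chernoff bounds

$$
\Pr(Z\le\mu/2)\le e^{-\mu/8}\ \text{ if }\mathbb EZ\ge\mu,\qquad
\Pr(Z\ge2\mu)\le e^{-\mu/3}\ \text{ if }\mathbb EZ\le\mu. \tag{2.1}
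$$

We also use two facts about a set $P\subseteq\{0,1\}^m$ of VC dimension at most $d$. It has at most $(m+1)^d$ elements [19], and at most $d|P|$ unordered pairs of its elements differ in exactly one coordinate [13].

## 3 Results

### 3.1 Upper bounds

**Theorem 3.1 (Polynomial cost for every VC class).** There is a deterministic learner with the following properties.

(a) On every history,
$$V\le(Cd^2D\lambda^2)^d,\qquad N\le\varepsilon^{-1}(Cd^2D\lambda^2)^{d+1}.$$

(b) In every $\eta$-sound world with $\eta\le\varepsilon/(64(d+1)2^d)$, it succeeds with probability at least $1-\delta$.

**Theorem 3.2 (Subexponential cost in high dimension).** There is a randomized learner with the following properties.

(a) On every history,
$$N\le\varepsilon^{-1}\kappa^{C}\,4^{\sqrt{D\log_2\kappa}}.$$

(b) In every $\eta$-sound world with $\eta\le\varepsilon/(160\sqrt D)$, it succeeds with probability at least $1-\delta$.

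A *pilot with memory* may base each answer on all the queries of the current run so far. The two theorems do not use such pilots. With them, short delays restore a cost polynomial in both parameters.

**Proposition 3.3 (Short delays).** Allow the pilots and the output to have memory. In sound worlds whose delays are at most a known number $\Delta$, success with probability $1-\delta$ is possible with $O\bigl(2^\Delta dD^2(\Delta+\lambda)/\varepsilon\bigr)$ resets.

### 3.2 Lower bounds

**Theorem 3.4 (Last discrepancies).** Let $k,q\ge1$ be integers, let $s=\lceil\log_2(5kq^k)\rceil$, and suppose $D\ge kqs$ and $\varepsilon\le1/2$. There are a finite class of VC dimension $k$ and a finite family of sound worlds with the following properties.

(a) The class is a product of $k$ threshold classes. Each test reports the last discrepancy of the run and passes if there is none. All delays are less than $(q+1)s$.

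(b) If a learner succeeds with probability at least $4/5$ in every world of the family, then for a uniformly random world
$$\mathbb EV\ge\frac35\,q^k,\qquad \mathbb EN\ge\frac{3}{10\varepsilon}\,q^k.$$
This holds even if the pilots and the output have memory.

Let $\mathsf V$ and $\mathsf N$ be the least caps on $V$ and on $N$, respectively, that permit success with probability $4/5$ in all sound worlds, for the worst class of VC dimension at most $d$.

**Corollary 3.5 (Minimax orders).** Let $\varepsilon\le1/2$ and $\delta=1/5$. For fixed $d$ and large $D$, the quantities $\mathsf V$ and $\mathsf N$ satisfy (1.1). For all $d\ge1$ and $D\ge8$,

$$\tfrac3{10}\,2^{\min\{d,\sqrt D\}/6}\ \le\ \varepsilon\mathsf N\ \le\ \kappa^{C\min\{d,\sqrt D\}}.$$

*Proof.* The upper bounds follow from Theorems 3.1 and 3.2.

For the lower bounds in (1.1), take $k=d$ and $q=\lfloor D/(4d^2\lceil\log_2D\rceil)\rfloor$. Since $5dq^d\le 8^dD^d\le D^{4d}$, we have $s\le4d\lceil\log_2D\rceil$, and hence $kqs\le D$.

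For the remaining lower bound, take $q=2$ and $k=\min\{d,\lfloor\sqrt{D/8}\rfloor\}\ge\min\{d,\sqrt D\}/6$. Then $s\le4k$ and $kqs\le8k^2\le D$. ∎

**Proposition 3.6 (Proper learning).** For $D\ge2$ there are a finite class of VC dimension one and a finite family of sound worlds with the following property. A learner that plays at most $v$ distinct pilots, and whose pilots and output belong to the class, succeeds in some world with probability at most $(v+1)2^{1-D}$.

**Remark 3.7 (What the lower bound covers).**

(i) For even $k$, a product of $k$ finite threshold classes is realized by unions of $k/2$ intervals, with one threshold at each endpoint. These unions have VC dimension $k$, so they already exhibit (1.1).

(ii) For pilots without memory, the theorem holds with delay zero at depth $D+1$. The test repeats the query it was about to report and objects to the repeated answer. So dropping the common law is enough for hardness, even if every run stops at the objection.

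(iii) For pilots with memory and delays at most $\Delta$, take $q=2$ and $k=\min\{d,\lfloor\sqrt{D/8}\rfloor,\lfloor\Delta/12\rfloor\}$. Together with Proposition 3.3, this shows that for $d=D$ and fixed $\varepsilon\le1/2$, the minimax number of resets is polynomial in $D$ exactly when $\Delta=O(\log D)$.

## 4 Safe labels and the recursion on dimension

### 4.1 Frontiers

Let $p$ be a partial function from $\mathcal Z$ to $\{0,1\}$, and let $\bar p$ be its completion by zeros. Follow $p$ from the root of a test $T$. If a query outside $\operatorname{dom}p$ is reached, call $T$ *open* for $p$, call that query the *frontier query*, and let $\tau_p(T)$ be its position. Otherwise put $\tau_p(T)=D+1$. All of this can be read from the display of $\bar p$.

Define $u(p)=\Pr(T\text{ is open for }p)$ and $\Psi(p)=\mathbb E[D+1-\tau_p(T)]$. Then

$$u(p)\le\Psi(p)\le D\,u(p). \tag{4.1}$$

If $p'$ extends $p$, then $\tau_{p'}\ge\tau_p$. The inequality is strict on each open test whose frontier query lies in $\operatorname{dom}p'$.

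### 4.2 Safe labels

Let $\mathcal G\subseteq\mathcal H$. A tuple $t\in\mathcal Z^k$ divides $\mathcal G$ into $2^k$ possibly empty *cells*, one for each label pattern on $t$. It is *shattered* if all its cells are nonempty. In particular, the empty tuple is shattered exactly when $\mathcal G\ne\emptyset$.

The tuple $t$ *backs* the label $b$ at $z$ if, in at least one of its cells, every member $h$ has $h(z)=b$. For a finite nonempty set $\mathcal S$ of $k$-tuples, $b$ is *safe* at $z$ if at least half of the tuples in $\mathcal S$ back it.

**Lemma 4.1 (Safe labels).**

(i) A safe label stays safe when $\mathcal G$ shrinks.

(ii) If no tuple $(t,z)$ with $t\in\mathcal S$ is shattered, then $z$ has a safe label.

(iii) Let $(z_1,c_1),\dots,(z_n,c_n)$ be $n\ge1$ reports such that $1-c_i$ is safe at $z_i$ for each $i$. Suppose that every member of $\mathcal G'\subseteq\mathcal G$ disagrees with fewer than $2^{-k}n/4$ of them. Then $\mathcal G'$ shatters at most two thirds of $\mathcal S$.

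*Proof.* (i) Cells only lose members.

(ii) If $(t,z)$ is not shattered, some cell of $t$ misses one of the two values at $z$. So each $t$ backs a label, and one label is backed by at least half of $\mathcal S$.

(iii) Let $\alpha_t$ be the fraction of indices $i$ for which $t$ backs $1-c_i$ at $z_i$. Its average over $\mathcal S$ is at least $1/2$. If a fraction $f$ of the tuples has $\alpha_t\ge1/4$, then $1/2\le f+(1-f)/4$, so $f\ge1/3$.

For such a tuple, one of its $2^k$ cells is the backing cell for at least $2^{-k}n/4$ indices. Each member of that cell disagrees with all the corresponding reports. The cell is therefore disjoint from $\mathcal G'$, and $\mathcal G'$ does not shatter $t$. ∎

### 4.3 The procedure

Put

$$
R=2D\lambda,\quad J=20d^2\lambda,\quad M=2(RJ)^d,\quad \beta=\frac1{4(d+1)2^d},\quad w=\frac{24d\lambda}{\beta},\quad A=D+10d\lambda,
$$
$$
m_k=2J(RJ)^{d-k-1}\ \ (0\le k<d),\qquad m_d=1,\qquad B_k=m_k\lceil32wA/\varepsilon\rceil .
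$$

The learner keeps one global set $\mathcal G$, initially $\mathcal H$. Shattering and safety always refer to its current value. The root call is $\mathrm{Settle}(0,\{()\},\emptyset)$. Each call works on its own copy of the partial function that it receives. A call is *exhausted* if at most two thirds of its set $\mathcal S$ is shattered.

**Procedure 1.** $\mathrm{Settle}(k,\mathcal S,p)$ repeats the following *phase* at most $R$ times, or once if $k=d$.

1. Extend $p$ by giving a safe label to every query outside its domain that has one, preferring $0$ in a tie. This call *owns* the newly labelled queries.
2. Play $\bar p$ on $B_k$ fresh resets.
3. If at least $\varepsilon B_k/4$ of them report a query in $\operatorname{dom}p$, make a *correction*: take the first $w$ such reports, and delete from $\mathcal G$ every function that disagrees with at least $\beta w$ of them. Then end the outermost active call that is exhausted, together with all calls inside it.
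4. Otherwise, if fewer than $\varepsilon B_k/4$ of the tests were open for $p$, stop the whole learner and output $\bar p$.
5. Otherwise let $X$ be the set of frontier queries seen in this batch. While the set $\mathcal U$ of currently shattered tuples in $\mathcal S\times X$ is nonempty, call $\mathrm{Settle}(k+1,\mathcal U,p)$.

If the root call is ended, or if some call runs out of phases, the learner *aborts* with an arbitrary output.

**Lemma 4.2 (Costs on every history).** Every correction exhausts an active call. Step 5 is never reached at level $d$, and each execution of it makes at most $J$ direct calls and contains at most $m_k$ corrections. The learner uses at most $M$ phases and at most

$$N_*=(d+1)M\lceil32wA/\varepsilon\rceil$$

resets. Moreover $M\le2^{3d\lambda}$ and $N_*\le2^{10d\lambda}$.

*Proof.* *Numerical bounds.* Write $Q=2^\lambda\ge16dD/(\varepsilon\delta)$. Then $\lambda^2\le Q$ and $\lambda\le Q/4$. Hence $RJ=40d^2D\lambda^2\le Q^3/2$ and $M\le Q^{3d}$. Also $d+1\le Q/8$, $w\le Q^{d+3}/4$ and $33A/\varepsilon\le6Q^2$. Multiplying gives $N_*\le Q^{4d+6}\le Q^{10d}$.

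*Corrections.* Since $\varepsilon B_k/4\ge w$, Step 3 has enough reports. Each query in $\operatorname{dom}p$ is owned by one of at most $d+1$ active calls, and its label is still safe for that call by Lemma 4.1(i). Some call, say at level $i\le d$, owns the queries of $n\ge w/(d+1)$ of the $w$ reports. Every surviving function disagrees with fewer than $\beta w\le2^{-i}n/4$ of these reports. By Lemma 4.1(iii), that call is exhausted.

*Step 5.* No $(d+1)$-tuple is shattered. By Lemma 4.1(ii), Step 1 therefore makes $p$ total at level $d$, and no test is open there.

At lower levels each set $X$ has at most $B_k\le N_*$ elements. By induction on the level,
$$|\mathcal U|\le N_*^d\le2^{10d^2\lambda}<(3/2)^J.$$
Control returns to the loop in Step 5 only when its direct call is exhausted. Each return thus multiplies $|\mathcal U|$ by at most $2/3$, so there are at most $J$ direct calls.

*Totals.* Give each possible phase an *address*, consisting of the phase numbers and call numbers that lead to it. Let $\Phi_k$ be the number of addresses within one call at level $k$, including its descendants. Then $\Phi_d=1$ and $\Phi_k=R(1+J\Phi_{k+1})$. Since $J\ge2$, induction gives $\Phi_k\le2(RJ)^{d-k}-1$. So there are at most $M$ addresses, and Step 5 contains at most $J\Phi_{k+1}\le m_k$ corrections.

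Level $k<d$ has $R(RJ)^k$ addresses, and $R(RJ)^km_k=M$. Level $d$ has $(RJ)^d\le M$ addresses. The batch sizes of all addresses therefore sum to at most $N_*$. ∎

### 4.4 From the sample to fresh tests

The reports received during Step 5 depend on $X$ through the pilots, so they might settle the sampled queries and no others. The next lemma excludes this.

For a phase with partial function $p$ and tuple set $\mathcal S$, and for $\mathcal G'\subseteq\mathcal H$, let $E(\mathcal G')$ be the set of tests that are open for $p$ and whose frontier query has no safe label with respect to $\mathcal S$ and $\mathcal G'$.

**Lemma 4.3 (Counting reports).** Fix an address. The probability that its phase completes Step 5 with a set $\mathcal G'$ satisfying $\mathcal P(E(\mathcal G'))>\varepsilon/16$ is at most $e^{-4d\lambda}$.

*Proof.* Draw an independent batch of complete tests for every address in advance. This does not change the law of the experiment. Condition on all batches except the one at the given address, and let $k$ be its level.

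The conditioning determines whether the phase takes place. If it does, the conditioning also determines $\mathcal S$, the function $p$ after Step 1, and the value of $\mathcal G$ at the start of the phase. The $B_k$ tests of the phase are still independent with law $\mathcal P$.

All corrections during Step 5 use reports from other batches. Those batches contain at most $2^DN_*\le2^A$ leaves, which are now fixed. The final set $\mathcal G'$ is determined by a sequence of at most $m_kw$ of these leaves. It therefore belongs to a fixed family of at most $(2^A+1)^{m_kw}\le e^{m_kwA}$ sets.

When Step 5 completes, no tuple in $\mathcal S\times X$ is shattered. By Lemma 4.1(ii), none of the $B_k$ tests lies in $E(\mathcal G')$. The probability that they all miss $E(\mathcal G')$ for some member of the family with $\mathcal P(E(\mathcal G'))>\varepsilon/16$ is at most

$$e^{m_kwA}\,e^{-\varepsilon B_k/16}\le e^{-m_kwA}\le e^{-4d\lambda}.\qquad∎$$

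### 4.5 Proof of Theorem 3.1

Each phase plays one pilot. Lemma 4.2 gives $V\le M=2(40d^2D\lambda^2)^d$ and $N\le N_*$. Since $(d+1)wA=O(d^42^dD\lambda^2)$, part (a) follows.

For part (b), consider four bad events at each address.

- **(E1)** $F(\bar p)>\varepsilon$, but fewer than $\varepsilon B_k/2$ of the resets end in a report.
- **(E2)** $u(p)\le\varepsilon/8$, but at least $\varepsilon B_k/4$ of the tests are open.
- **(E3)** Step 3 of this phase deletes $y$.
- **(E4)** The event of Lemma 4.3 occurs.

By (2.1), each of (E1) and (E2) has probability at most $e^{-\varepsilon B_k/24}\le e^{-4d\lambda}$.

For (E3), condition on the past and let $\rho$ be the probability that a reset reports a query in $\operatorname{dom}p$. If $\rho\le\varepsilon/8$, a correction occurs with probability at most $e^{-\varepsilon B_k/24}$. If $\rho>\varepsilon/8$, imagine the batch continued indefinitely. Its first $w$ reports in $\operatorname{dom}p$ are independent, and each is false with probability at most $8\eta/\varepsilon\le\beta/2$. By (2.1), at least $\beta w$ of them are false with probability at most $e^{-\beta w/6}=e^{-4d\lambda}$.

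All bad events together have probability at most $4Me^{-4d\lambda}\le4\cdot2^{-\lambda}\le\delta$. Assume that none occurs.

*The learner does not abort.* The truth stays in $\mathcal G$, so the root call is never exhausted. A call at level $d$ leaves its only phase through Step 3 or Step 4.

Consider a phase at a lower level that completes Step 5 with the set $\mathcal G'$. Excluding (E2) gives $u(p)>\varepsilon/8$, and excluding (E4) gives $\mathcal P(E(\mathcal G'))\le\varepsilon/16<u(p)/2$. The extension $p'$ made in the next phase of this call thus labels the frontier query on a set of tests of mass at least $u(p)/2$. By (4.1),

$$\Psi(p')\le\Psi(p)-\frac{u(p)}2\le\Bigl(1-\frac1{2D}\Bigr)\Psi(p).$$

Consequently, in phase $R$ of a call,

$$u(p)\le\Psi(p)\le De^{-(R-1)/(2D)}\le D\,2^{1-\lambda}\le\varepsilon/8 .$$

Since (E2) is excluded, this phase does not reach Step 5. No call runs out of phases.

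*The output is good.* The learner therefore stops in Step 4. In that batch, a reset with a report either reports a query in $\operatorname{dom}p$ or is open for $p$. Fewer than $\varepsilon B_k/2$ resets end in a report, and excluding (E1) gives $F(\bar p)\le\varepsilon$. ∎

## 5 Blocks and the square-root bound

### 5.1 Guards

The second learner assigns to each block of positions a predictor that may abstain. The predictor must abstain rarely on its block, and it must allow few corrections wherever they occur.

Fix lists $X_1,\dots,X_r\in\mathcal Z^m$ and a nonempty set $\mathcal G\subseteq\mathcal H$. Let $W_i(\mathcal G)$ be the number of nonempty cells of $X_i$ in $\mathcal G$. A *random cell* is obtained by choosing $i$ uniformly and then choosing one of those cells uniformly.

The *guard* $\gamma_{\mathcal G}$ is the following partial function. It takes the value $b$ at $z$ if, with probability at least $1/4$, all members of a random cell take the value $b$ at $z$. Ties go to $0$. Put

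$$\Omega(\mathcal G)=\frac1r\sum_{i=1}^r\ln W_i(\mathcal G)\in[0,\,d\ln(m+1)].$$

**Lemma 5.1 (Guards).**

(a) Take $w\ge1$ reports $(z,c)$ with $\gamma_{\mathcal G}(z)=1-c$. Obtain $\mathcal G'$ by deleting from $\mathcal G$ every function that disagrees with at least $w/8$ of them. If $\mathcal G'\ne\emptyset$, then $\Omega(\mathcal G')\le\Omega(\mathcal G)-1/7$.

(b) Fix $\mathcal G$ and draw all entries of the lists independently from a law $\mu$. Except with probability $(m+1)e^{-r/8}$,
$$\mu(\mathcal Z\setminus\operatorname{dom}\gamma_{\mathcal G})\le\frac{16d}{m+1}. \tag{5.1}$$

*Proof.* (a) Let $\alpha$ be the fraction of the reports with which all members of a random cell disagree. Then $\mathbb E\alpha\ge1/4$, so $\Pr(\alpha\ge1/8)\ge1/7$. Every cell with $\alpha\ge1/8$ is deleted. If list $i$ loses a fraction $f_i$ of its cells, then $\ln W_i$ falls by at least $f_i$. The average of the $f_i$ is at least $1/7$.

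(b) Let $\phi(X,z)$ be the fraction of the nonempty cells of $X$ that contain both values at $z$. Let $P$ be the set of patterns of $\mathcal G$ on the list $(X,z)$, and let $e_j$ count the pairs in $P$ that differ only in coordinate $j$.

Exactly $e_{m+1}$ cells contain both values, and there are at least $|P|/2$ nonempty cells. Hence $\phi(X,z)\le2e_{m+1}/|P|$. Since $\sum_je_j\le d|P|$, exchangeability gives $\mathbb E\phi(X,z)\le2d/(m+1)$ when $(X,z)\sim\mu^{m+1}$. By Markov's inequality, the queries $z$ with $\mathbb E_X\phi(X,z)>1/4$ have mass at most $8d/(m+1)$.

Let $z$ be any other query. The guard is undefined at $z$ only if $r^{-1}\sum_i\phi(X_i,z)>1/2$. By Hoeffding's inequality this has probability at most $e^{-r/8}$. By Markov's inequality again, the mass of such undefined queries exceeds $8d/(m+1)$ with probability at most $(m+1)e^{-r/8}$. ∎

### 5.2 The procedure

The parameters in this section are independent of those in Section 4. Put

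$$
s=\min\bigl\{D,\lceil\sqrt{D\log_2\kappa}\,\rceil\bigr\},\quad L=\lceil D/s\rceil,\quad K=8d(s+\lambda),\quad M=K^L,\quad m=\lceil32dD2^s/\varepsilon\rceil,
$$
$$
w=\Bigl\lceil48\ln\frac{4M}\delta\Bigr\rceil,\quad B=\Bigl\lceil\frac{4Lw}\varepsilon\Bigr\rceil,\quad r=\Bigl\lceil8Kw\ln(1+2^DMB)+8\ln\frac{2(m+1)LM}\delta\Bigr\rceil .
$$

Note that $sL\le2D$ and $L\le2\sqrt D$.

Each level $\ell=1,\dots,L$ has its own lists and its own set $\mathcal G_\ell$. Let $p_0$ be the empty function. Let $p_\ell$ extend $p_{\ell-1}$ by the current guard of level $\ell$, wherever that guard is defined and $p_{\ell-1}$ is not. Level $\ell$ *owns* the added queries.

To *build* level $\ell$, set $\mathcal G_\ell=\mathcal H$ and draw each of the $rm$ list entries independently as follows. Complete $p_{\ell-1}$ by independent fair coins and play the result on a fresh reset. Choose $j$ uniformly from $\{(\ell-1)s+1,\dots,\ell s\}$. Take the query at position $j$, or a fixed default query if the run is shorter.

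**Procedure 2.**

1. Build levels $1,\dots,L$ in order.
2. Run a *trial*: play $\bar p_L$ on $B$ fresh resets.
3. If no level owns the queries of at least $w$ reports, output $\bar p_L$.
4. Otherwise let $\ell$ be the least level that does. Correct $\mathcal G_\ell$ with the first $w$ of these reports, as in Lemma 5.1(a), and abort if it becomes empty. Recompute $p_\ell$, build levels $\ell+1,\dots,L$ afresh, and return to Step 2.

### 5.3 Proof of Theorem 3.2

*Costs.* We have $m+1\le2^{s+\lambda+2}$. By Lemma 5.1(a), the number of corrections that one build receives without an abort is at most
$$7d\ln(m+1)\le5d(s+\lambda+2)<K.$$
The vector of correction counts of the current builds lies in $\{0,\dots,K-1\}^L$ and increases lexicographically between trials. There are thus at most $M$ trials and $LM$ builds.

The numbers $L$, $w$ and $r$ are at most $\kappa^{O(1)}$, and $K\le\kappa$. Therefore

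$$N\le MB+LMrm\le\varepsilon^{-1}\kappa^{O(1)}\,2^s\kappa^{D/s}.$$

The choice of $s$ gives part (a).

*All guards abstain rarely.* Draw the tests for all $M$ possible trials in advance, independently of the tests and coins used in builds. Consider one build, and condition on the trial tests and on the history before it. Its list entries are then independent with a fixed law $\mu$.

Every value taken by $\mathcal G_\ell$ during the life of this build is determined by a sequence of at most $Kw$ leaves of trial tests. These values lie in a fixed family of size at most $(1+2^DMB)^{Kw}$. By Lemma 5.1(b) and the choice of $r$, all nonempty members of the family satisfy (5.1), except with probability $\delta/(2LM)$. Hence, with probability at least $1-\delta/2$, every guard ever used satisfies (5.1).

*Few tests are open.* On this event, let $u_\ell$ be the mass of tests that are open for $p_\ell$ with $\tau_{p_\ell}\le\ell s$. Thus $u_0=0$.

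Take a test counted in $u_\ell$ but not in $u_{\ell-1}$. It has $\tau_{p_{\ell-1}}>(\ell-1)s$, so $j=\tau_{p_\ell}$ lies in block $\ell$. A random completion of $p_{\ell-1}$ follows $p_\ell$ up to position $j$ with probability at least $2^{1-s}$. Position $j$ is chosen with probability $1/s$, and the guard is undefined at the query found there. Since $p_{\ell-1}$ does not change during the life of this build, (5.1) gives

$$u_\ell\le u_{\ell-1}+s2^{s-1}\frac{16d}{m+1}\le u_{\ell-1}+\frac{s\varepsilon}{4D}\le u_{\ell-1}+\frac\varepsilon{2L}.$$

So $u(p_L)=u_L\le\varepsilon/2$ at every trial.

*The trials are reliable.* Given its past, a trial has in expectation at most $\eta B\le5Lw\eta/\varepsilon\le w/16$ false reports. By (2.1), it has at least $w/8$ of them with probability at most $e^{-w/48}\le\delta/(4M)$.

Next, suppose that a report in $\operatorname{dom}p_L$ has probability greater than $\varepsilon/2$. Then the trial contains fewer than $Lw$ such reports with probability at most $e^{-Lw/4}\le\delta/(4M)$. Over all trials, these two kinds of failure have probability at most $\delta/2$.

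Outside all the failure events, $y$ is never deleted, so the learner stops in Step 3. The last trial has fewer than $Lw$ reports in $\operatorname{dom}p_L$, so such a report has probability at most $\varepsilon/2$. Any other report comes from an open test. Hence $F(\bar p_L)\le\varepsilon/2+u(p_L)\le\varepsilon$. ∎

## 6 The lower-bound construction

A block of $s$ queries will serve as a password. A wrong password leads into a smaller copy of the problem, and its discrepancies go unreported until that copy has been solved. Only the correct password reveals the next copy. Successive copies use further binary digits of the same thresholds, so they consume no additional dimension.

### 6.1 The class and the tests

**The tree of gates.** Let $G_0$ be a single leaf. For $c\ge1$, the tree $G_c$ has a chain of $q$ *gates* of *colour* $c$. Each has a *fail edge* leading to its own copy of $G_{c-1}$. Each also has an *unlock edge*, leading to the next gate of the chain or, from the last gate, to a leaf.

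The tree $G_k$ has $n\ge q^k$ gates. A path from its root meets at most $kq$ gates and uses at most $k$ fail edges. Number the gates $1,\dots,n$ in symmetric order: first the subtree under the fail edge, then the gate, then the subtree under the unlock edge.

**The class.** A query is a pair $(c,x)$, where $1\le c\le k$ and $x$ is a binary string of length less than $ns$. For strings $\theta_1,\dots,\theta_k\in\{0,1\}^{ns}$, put

$$h_\theta(c,x)=\mathbf 1\{0.\theta_c\ge0.x1\},$$

where both sides are binary fractions. This is a product of $k$ threshold classes and has VC dimension $k$. The value $h_\theta(c,x)$ depends only on the first $|x|+1$ digits of $\theta_c$. If $x$ is a prefix of $\theta_c$, the value is the next digit.

**The tests.** Give each gate $v$ a *password* $\omega_v\in\{0,1\}^s$. Let $\theta_c$ be the concatenation, in numerical order, of the passwords of colour $c$, padded with zeros. The truth is $y=h_\theta$. For a gate $v$ of colour $c$, its *prefix* $\alpha_v$ is the part of $\theta_c$ that precedes $\omega_v$.

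The test $T_\omega$ walks down $G_k$. At a gate $v$ of colour $c$ it asks $s$ queries. Each is $(c,\alpha_vx)$, where $x$ is the string of answers already given at this gate. It takes the unlock edge if the $s$ answers spell $\omega_v$, and the fail edge otherwise. At a leaf it reports the last discrepancy, or passes if there is none.

As long as $x$ is a prefix of $\omega_v$, the true label is the next digit of $\omega_v$. An unlocked gate therefore contains no discrepancy, and a failed gate contains at least one. The report lies in the last failed gate, which is followed by at most $q$ gates. So the test has depth at most $kqs$ and delays less than $(q+1)s$.

**Lemma 6.1 (What a path can reveal).** Follow any path from the root of $G_k$. Let $u$ be the last gate that it has left by an unlock edge, with $u=0$ if there is none.

(i) If the path is at a gate $v$, then $\alpha_v$ is a function of $\omega_1,\dots,\omega_u$.

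(ii) If the path is at a leaf and $u<n$, then the last gate that it left by a fail edge is $u+1$.

*Proof.* Let $u'$ be the last gate left by a fail edge, with $u'=n+1$ if there is none. By induction along the path, the current subtree consists of the gates numbered strictly between $u$ and $u'$.

In (i), the gates $u+1,\dots,v-1$ thus lie under the fail edge of $v$. Their colours are smaller than that of $v$, so they contribute nothing to $\alpha_v$. In (ii), the subtree has no gates, so $u'=u+1$. ∎

### 6.2 One password per pilot

**Lemma 6.2.** Let the passwords be independent and uniform. A deterministic procedure submits pilots with memory to $T_\omega$, one at a time, and sees their displays. The probability that one of its first $q^k$ submissions passes is at most $1/5$.

*Proof.* Define a comparison experiment. In submission $t\le q^k$, the gates numbered below $t$ behave as in $T_\omega$. Every gate numbered $t$ or higher asks its queries as usual, but takes the fail edge whatever the answers are.

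Since $t\le n$, Lemma 6.1(ii) shows that there is a last gate left by a fail edge and that its number is at most $t$. The comparison run reports the last discrepancy inside that gate, and passes if there is none. Extend the procedure arbitrarily to displays that cannot occur in the real experiment.

We claim that the $t$-th pilot in this experiment is a function of $\omega_1,\dots,\omega_{t-1}$. This is clear for $t=1$. Suppose it holds up to $t$. Only gates below $t$ are unlocked, so Lemma 6.1(i) shows that the path, its queries and its answers are functions of $\omega_1,\dots,\omega_{t-1}$. The true labels inside a gate $v$ depend only on $\alpha_v\omega_v$, so the mark is a function of $\omega_1,\dots,\omega_t$. This proves the claim for $t+1$.

Call submission $t$ a *hit* if its answers at some gate $v\ge t$ spell $\omega_v$. The path meets at most $k$ such gates, because it leaves each by a fail edge. Their passwords are independent of the path and the answers. So the probability of a hit among the first $q^k$ submissions is at most $q^kk2^{-s}\le1/5$.

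If there is no hit, the real and comparison experiments coincide on these submissions, by induction on $t$. Each of the real runs then fails a gate, and none passes. ∎

**Proof of Theorem 3.4.** In world $\omega$ the test is $T_\omega$ with probability $2\varepsilon$, and otherwise it is a single passing leaf. Part (a) was checked above. A successful output must pass $T_\omega$.

Choose $\omega$ uniformly, and let $I$ be the number of distinct pilots that meet $T_\omega$ during training. Condition on the learner's coins and on which resets use $T_\omega$. A pilot that meets $T_\omega$ again receives the same display. The learner is thus a deterministic procedure that makes $I$ submissions, and we count its output as one more.

By Lemma 6.2, $\Pr(\text{success},\ I<q^k)\le1/5$. Hence $\Pr(I\ge q^k)\ge3/5$ and $\mathbb EI\ge\frac35q^k$.

Clearly $V\ge I$. Each reset uses $T_\omega$ with probability $2\varepsilon$, independently of the decision to make that reset. Summing over resets gives $\mathbb EI\le2\varepsilon\,\mathbb EN$, which completes part (b). ∎

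## 7 Related work

**First discrepancies.** Certik [9] allows general bounded losses, plays only members of the class, competes with the optimum, and returns a risk interval. Our results do not subsume those guarantees. They treat the rejection probability under arbitrary query-bounded checkers. The two resources, the idea of advancing a frontier by one position per stage, and the use of rare binary-search paths in lower bounds are taken from that paper.

**Equivalence queries and attackers.** With unrestricted counterexamples, improper learning is governed by the Littlestone dimension [2, 14]. Braverman, Livni, Mansour, Moran and Nissim [7] obtain the same order for proper learning of finite classes under symmetric counterexample generators. Their examples include decision trees that return the first divergence from the truth. Our tests need not be symmetric, and our bounds apply to classes of infinite Littlestone dimension. Through Example 2.6, Theorem 3.1 replaces the Littlestone dimension in the stationary-attacker guarantee of [16] by a function of $d$ and the query budget, provided that the attacker's queries are visible.

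**Shattering and abstention.** Potentials that count shattered sets appear in active learning [12], in the disambiguation of partial classes [1], and in prediction with abstention under adversarial injections [4, 11, 20]. Lemma 4.1 adapts this device. Lemma 5.1 is a sampled version of the known-distribution guarantees in [4, 11], proved through the edge bound of [13]. The injection model has one fixed distribution on which abstention is charged. Here the relevant distribution is created by the learner's own commitments and changes when they are revised. Controlling those changes is the source of both exponents.

**Parametric search.** Megiddo's method [15] and its multidimensional forms [17] simulate a given algorithm at an unknown point of $\mathbb R^d$ and resolve each comparison in a lower dimension. Procedure 1 has the same outline. It replaces hyperplanes and convexity by shattered tuples, and it never needs to revisit a test.

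**Classical tools.** Lemma 4.3 is a description-length argument of the kind used in adaptive data analysis [10]. Proposition 3.3 is the forward training of Ross and Bagnell [18], with random continuations added. Proposition 3.6 adapts Angluin's argument for singletons [2]. The comparison in Lemma 6.2 follows the usual pattern of progress bounds for randomized oracle algorithms, as in [8]. Hiding the next part of a threshold problem until the present part is solved also has an antecedent in Blum's cryptographic separation [5].

## 8 Limitations and open questions

**The model.** The law of the tests is fixed over time, and the learner sees every query of a run. Soundness refers to one hypothesis on the runs of all pilots. False reports are tolerated only up to the multiplicative factors stated in the theorems. No bound on computation is claimed. The hard classes are very large, as they must be, because halving learns a finite class in sound worlds with $O(\log|\mathcal H|)$ pilots.

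**Open questions.**

1. For fixed $d$, the pilot order is tight up to logarithms, but the reset bounds differ by a factor $D$. This factor comes from the length of a report's description in Lemma 4.3. Do $\widetilde O_d(D^d/\varepsilon)$ resets suffice?
2. For $d=D$ and constant accuracy, $\ln\mathsf N$ lies between $\Omega(\sqrt D)$ and $O(\sqrt{D\log D})$. What is its order?
3. Can a learner with comparable cost achieve $F(\widehat g)\le C\eta+\varepsilon$ for a universal constant $C$?
4. Which property of an individual class determines its exponent in $D$?

## Appendix A. Two boundary cases

**Proof of Proposition 3.3.** We use the net theorem of [6]. For a family of events of VC dimension at most $d$, a sample of size $O(\chi^{-1}(d\log(2/\chi)+\log(2/\delta')))$ meets every event of mass greater than $\chi$, with probability at least $1-\delta'$. Take $\chi=\varepsilon2^{-\Delta-1}/D$ and $\delta'=\delta/D$.

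For $j=1,\dots,D$, collect a sample of this size as follows. Answer at positions $1,\dots,j-1$ with the previously chosen functions $h_1,\dots,h_{j-1}$, and at later positions with fair coins. Choose $h_j\in\mathcal H$ agreeing with all reports at position $j$. Such a function exists because the world is sound.

The events "position $j$ is reported and $h$ disagrees with the report", for $h\in\mathcal H$, have VC dimension at most $d$. So with probability at least $1-\delta$, for every $j$, the event for $h_j$ has mass at most $\chi$ under the sampling law of stage $j$.

Output the pilot that uses $h_j$ at position $j$. If a test reports this pilot at position $j$, the run has length at most $j+\Delta$. On that test, the coins of stage $j$ reproduce the run with probability at least $2^{-\Delta-1}$, and $h_j$ disagrees with the report. A report at position $j$ thus has probability at most $2^{\Delta+1}\chi=\varepsilon/D$. Summing over $j$ gives $F\le\varepsilon$, and adding the $D$ sample sizes gives the stated cost. ∎

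**Proof of Proposition 3.6.** The queries are the nonempty binary strings of length at most $D-1$. For $\theta\in\{0,1\}^{D-1}$, let $h_\theta(x)=1$ exactly when $x$ is a prefix of $\theta$. Two incomparable strings are never both positive, and a string is never positive unless its nonempty prefixes are. Hence the VC dimension is one.

World $\theta$ has truth $h_\theta$ and a single test. For $D-1$ steps the test asks $x1$, where $x$ is the string of answers so far. It then asks the final string $x$ itself and reports that position exactly when the answer is wrong.

The pilot $h_{\theta'}$ spells $\theta'$ and answers $1$ to the last query. It passes if and only if $\theta'=\theta$, and its display reveals nothing else about $\theta$.

Fix the learner's coins and follow the history on which every pilot is rejected. At most $v+1$ strings are played or output on this history, and the learner fails whenever $\theta$ is not among them. Averaging over a uniform $\theta$ and over the coins proves the claim. ∎
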